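# Algebraic lattice designs and a subspace theorem with moving targets of large height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lattices whose parameters are polynomials in units. We prove a subspace theorem for linear forms whose coefficients are rational functions of algebraically independent sequences of $S$-units, or of almost $S$-units. Unlike in the classical moving target theorem, the coefficients may be as large as the solutions. We apply it to the explicit $N$-point lattice designs of Sakai and Goda. For every fixed basis $1,\alpha_1,\dots,\alpha_d$ of a real number field, each coordinate projection of these designs has $N^{1-o(1)}$ distinct points with mesh ratio $N^{o(1)}$, and the star discrepancy is $N^{-1+o(1)}$. The same result raises the discrepancy exponent of Hua and Wang's cyclotomic lattices from $1/2+1/(2d)$ to the optimal value $1$. For power sums with rational coefficients and positive integer bases, we determine the growth rates of the successive minima of the lattices they generate. We also obtain Roth's exponent $2$ for their quotients, answering a question of Corvaja and Zannier. The bounds are asymptotic and ineffective.

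## 1. Introduction

A design for a computer experiment should leave no large hole in the input domain and should not place two runs close together. Quasi-uniformity combines these requirements by asking for a bounded mesh ratio, the quotient of the covering radius by the separation radius. The response often depends mainly on a few inputs that are unknown in advance, so the coordinate projections of a design should fill space as well [10, 12].

Number fields supply natural candidates. If $1,\alpha_1,\dots,\alpha_d$ is a basis of a real number field, the Kronecker sequence generated by $\boldsymbol\alpha$ is quasi-uniform [6]. Sakai and Goda [18] pass to rank-1 lattices by taking the best approximations $(N,\mathbf z)$ of $\boldsymbol\alpha$, which satisfy
$$\|N\boldsymbol\alpha-\mathbf z\|_\infty=O(N^{-1/d}). \tag{1.1}$$
They prove that these lattices are quasi-uniform. They also observe degenerate projections, including a design with 138 points that collapses to 23 points in a coordinate plane, and propose looking for better choices of $\boldsymbol\alpha$.

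Approximations of type (1.1) also underlie a much older construction. Hua and Wang [11, Chapter 4] used them, with real cyclotomic fields and the generating vector $(1,\mathbf z)$, to generalize the Fibonacci lattice. Their discrepancy bound $O(N^{-1/2-1/(2d)+\varepsilon})$ is the best we know of for these lattices. It misses the optimal exponent whenever $d\ge2$.

Both questions concern small integer solutions of
$$h_*+h_0N+h_1z_1+\dots+h_dz_d=0. \tag{1.2}$$
Schmidt's subspace theorem requires fixed coefficients, and replacing $\mathbf z/N$ by $\boldsymbol\alpha$ causes the loss in the exponent. Ru and Vojta [17] allow moving coefficients, but their logarithmic heights must be negligible compared with those of the solutions. This fails in (1.2).

Even the simplest case of (1.2) asks for a bound on $\gcd(N,z_1)$. Bounds of that kind come from the work of Bugeaud, Corvaja and Zannier [3, 4], Levin [13], Grieve and Wang [9], and Xiao [20]. Less is known for longer relations. For rational approximations to a quotient of two power sums, Corvaja and Zannier [5] obtained an exponent depending on the sums. They posed the problem of reaching Roth's exponent $2$, or even any uniform exponent [5, Remark (v)].

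We resolve these questions at the level of exponents, by one method:

1. *A subspace theorem with large moving targets* (Theorem 3.1). The coefficients may be arbitrary rational functions of algebraically independent sequences of almost $S$-units, all heights being polynomially bounded in a common parameter. Small solutions then force an inequality for a subspace defined over the function field.

2. *Optimal exponents for algebraic lattice designs* (Theorem 4.3). For every fixed basis $1,\alpha_1,\dots,\alpha_d$ as above, the lattices generated by $(1,\mathbf z)$ under (1.1) have Zaremba index $N^{1-o(1)}$. Hence they have star discrepancy $N^{-1+o(1)}$, and every projection has $N^{1-o(1)}$ distinct points with mesh ratio $N^{o(1)}$. The same holds for solutions of a norm form equation with $\|\mathbf z\|_\infty\le N^{1+o(1)}$, provided the Galois group is doubly transitive.

3. *Lattices generated by power sums* (Theorems 4.7 and 4.8). For power sums with rational coefficients and positive integer bases, we find the exponential growth rates of all successive minima. We also prove the theorem of [5] with exponent $2$, under its original hypothesis. For example, all partial quotients of $(3^i-1)/(2^i-1)$ after the integer part are $e^{o(i)}$.

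The proof of Theorem 3.1 multiplies the unknowns by a large, nearly invariant space of monomials. This device goes back to Steinmetz [19] and is used in [17], and related auxiliary spaces drive the gcd bounds cited above. Our use of weights follows the filtrations of Faltings and Wüstholz [8]. The new step is to estimate the total weight of the auxiliary space accurately enough to recover the determinant of the moving forms, in every rank.

Section 2 collects the background, and Section 3 proves the moving target theorem. Section 4 applies it to the two classes of lattices, and Section 5 discusses its limitations.

## 2. Preliminaries

Dimensions and number fields are fixed throughout. We write $\mathbf x\cdot\mathbf y=\sum_jx_jy_j$ over any field, and use the same symbol for the induced pairing of exterior powers. A *Plücker vector* of a subspace is the wedge product of a basis. Such a vector $\Theta$ is called *decomposable*, and its coordinates are denoted by $\Theta_J$.

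Contraction with $\mathbf x$ is denoted by $\iota_{\mathbf x}$. If $\Theta$ is a Plücker vector of $U$, then $\iota_{\mathbf x}\Theta$ vanishes when $U\subset\mathbf x^\perp$ and is a Plücker vector of $U\cap\mathbf x^\perp$ otherwise. For numbers $c_j$ and vectors $L_j$ we put $c_J=\sum_{j\in J}c_j$ and $L_J=\bigwedge_{j\in J}L_j$.

### 2.1. Lattice designs

The covering radius $h(P)$ of a finite set $P\subset[0,1]^s$ is the largest Euclidean distance from a point of the cube to $P$. The separation radius $q(P)$ is half the smallest distance between distinct points, and the mesh ratio is $\rho(P)=h(P)/q(P)$. For a lattice $\Lambda\subset\mathbb R^s$ these quantities are taken relative to $\mathbb R^s$. In terms of the successive minima, $\rho(\Lambda)\asymp\lambda_s(\Lambda)/\lambda_1(\Lambda)$.

For $\mathbf g\in\mathbb Z^s$, the rank-1 lattice design $P_{N,\mathbf g}$ consists of the points $j\mathbf g/N \bmod 1$ with $0\le j<N$. Its *Zaremba index* is
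$$\mathcal Z(N,\mathbf g)=\min\Big\{\prod_{j=1}^s\max(1,|h_j|)\;:\;\mathbf h\in\mathbb Z^s\setminus\{\mathbf 0\},\ \mathbf h\cdot\mathbf g\equiv0\pmod N\Big\}\le N.$$

**Lemma 2.1.** *Suppose that $N\to\infty$ and $\mathcal Z(N,\mathbf g)=N^{1-o(1)}$. Then $P_{N,\mathbf g}$ has star discrepancy $N^{-1+o(1)}$. Its projection $P'$ onto any $r\ge1$ coordinates has $N^{1-o(1)}$ distinct points and satisfies*
$$h(P')\le N^{-1/r+o(1)},\qquad q(P')\ge N^{-1/r-o(1)},\qquad \rho(P')=N^{o(1)}.$$

*Proof.* The star discrepancy is $O((\log N)^s/\mathcal Z)$ by [15, Section 5.1].

Let $\Lambda'$ be the projection of $\mathbb Z^s+\mathbb Z\mathbf g/N$, and let $\Gamma$ be its dual lattice. Then $\Gamma$ consists of the solutions of $\mathbf h\cdot\mathbf g\equiv0\pmod N$ supported on the chosen coordinates. Thus $\lambda_1(\Gamma)\ge\mathcal Z^{1/r}$, while $\det\Gamma=|P'|\le N$. Minkowski's second theorem gives $|P'|=N^{1-o(1)}$ and $\lambda_j(\Gamma)=N^{1/r+o(1)}$ for all $j$.

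By transference [1], $h(\Lambda')\le r/(2\lambda_1(\Gamma))$ and $\lambda_1(\Lambda')\ge1/\lambda_r(\Gamma)$. Restriction to the cube does not decrease the separation radius, and it increases the covering radius by a bounded factor [18, Lemma 2.6]. ∎

### 2.2. Weights

A *weight* on a vector space $V$ over a field $k$ is a map $\nu:V\setminus\{0\}\to\mathbb R$, extended by $\nu(0)=-\infty$, such that
$$\nu(cy)=\nu(y)\quad(c\in k^\times),\qquad \nu(y+y')\le\max(\nu(y),\nu(y')).$$
If $V$ is finite-dimensional, let $\tau_\nu(V)$ be the smallest sum of the weights of a basis.

The sets $V^{\le a}=\{y:\nu(y)\le a\}$ form a chain of subspaces. A basis adapted to this chain attains the minimum, so
$$\tau_\nu(V)=\sum_a a\,(\dim V^{\le a}-\dim V^{<a}).$$
For a subspace $V'$, give each class in $V/V'$ the smallest weight of a representative. Then $(V/V')^{\le a}$ is the image of $V^{\le a}$, and therefore
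$$\tau_\nu(V)=\tau_\nu(V')+\tau_\nu(V/V'). \tag{2.1}$$

Now let $E\supset k$ be a field with a weight $\nu$ satisfying $\nu(ff')=\nu(f)+\nu(f')$. A basis $L_1,\dots,L_n$ of $E^n$ and real numbers $c_1,\dots,c_n$ define a weight on each exterior power of $E^n$ by
$$\phi\Big(\sum_Jf_JL_J\Big)=\max_J\,(\nu(f_J)+c_J). \tag{2.2}$$
It satisfies $\phi(f\Omega)=\nu(f)+\phi(\Omega)$ and $\phi(\Omega\wedge\Omega')\le\phi(\Omega)+\phi(\Omega')$.

**Lemma 2.2.** *Let $b_1,\dots,b_s\in E^n$ be linearly independent, and let $V$ be a finite-dimensional $k$-subspace of their $E$-span. Put $V_j=V\cap\operatorname{span}_E(b_1,\dots,b_j)$, and let $C_j\subset E$ be the space of $b_j$-coefficients of elements of $V_j$. Then*
$$\tau_\phi(V)\ge\sum_{j=1}^s\big(\tau_\nu(C_j)+\delta_j\dim C_j\big),$$
*where the numbers $\delta_j$ do not depend on $V$ and have sum $\phi(b_1\wedge\dots\wedge b_s)$.*

*Proof.* Put $\delta_j=\phi(b_1\wedge\dots\wedge b_j)-\phi(b_1\wedge\dots\wedge b_{j-1})$, the empty product having weight $0$. If $y\in V_j$ has $b_j$-coefficient $f$, then
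$$b_1\wedge\dots\wedge b_{j-1}\wedge y=f\,b_1\wedge\dots\wedge b_j,$$
so $\phi(y)\ge\nu(f)+\delta_j$. This bounds the quotient weight on $V_j/V_{j-1}\cong C_j$ from below. Now apply (2.1). ∎

### 2.3. Almost units and the subspace theorem

Let $k$ be a number field, and let $S$ be a finite set of places containing the archimedean ones. We normalize $|\cdot|_v$ to be the $[k_v:\mathbb Q_v]/[k:\mathbb Q]$-th power of the usual absolute value on $\mathbb Q$. For a nonzero vector put $|\mathbf y|_v=\max_j|y_j|_v$ and $H(\mathbf y)=\prod_v|\mathbf y|_v$.

We use the theorem of Schmidt and Schlickewei in the following form [2, Theorem 7.2.2]. Given $\varepsilon>0$ and, for each $v\in S$, independent linear forms $L_{v,1},\dots,L_{v,m}$ on $k^m$, the solutions $\mathbf y\in k^m\setminus\{\mathbf 0\}$ of
$$\prod_{v\in S}\prod_{j=1}^m\frac{|L_{v,j}(\mathbf y)|_v}{|\mathbf y|_v}<H(\mathbf y)^{-m-\varepsilon} \tag{2.3}$$
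lie in finitely many proper subspaces.

Fix real numbers $Q_i\to\infty$. A sequence $y=(y(i))_i$ in $k$ is an *almost $S$-integer* if
$$H(1,y(i))\le Q_i^{O(1)}\qquad\text{and}\qquad\prod_{v\notin S}\max(1,|y(i)|_v)=Q_i^{o(1)}.$$
These sequences form a $k$-algebra. Its invertible elements are the *almost $S$-units*.

Finitely many almost $S$-integers generate a countable $k$-algebra. By a diagonal argument, we can restrict $i$ to an infinite set on which every element $y$ of this algebra has one of two behaviours. Either it vanishes for all large $i$, or it is nonzero for all large $i$ and has finite limits
$$\nu_v(y)=\lim_i\frac{\log|y(i)|_v}{\log Q_i}\qquad(v\in S).$$
We always make this restriction and identify sequences that agree for large $i$. The result is an integral domain $\mathcal A$. Each $\nu_v$ extends to a weight on its fraction field, with $\nu_v(yy')=\nu_v(y)+\nu_v(y')$. We write $\tau_v$ for $\tau_{\nu_v}$, and sums over $v$ run through $S$.

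**Lemma 2.3.** *Every finite-dimensional $k$-subspace $V\subset\mathcal A$ satisfies $\sum_v\tau_v(V)\ge0$.*

*Proof.* Let $m=\dim V\ge1$ and $\tau=\sum_v\tau_v(V)$. A basis of $V$ gives points $\mathbf y(i)\in k^m$ with
$$H(\mathbf y(i))\le Q_i^{O(1)},\qquad \prod_{v\in S}|\mathbf y(i)|_v\ge H(\mathbf y(i))\,Q_i^{-o(1)}.$$
For $m=1$ the second inequality is the claim.

In general, express a basis attaining $\tau_v(V)$ by linear forms $L_{v,j}$ in $\mathbf y$. The left side of (2.3) is then at most $Q_i^{\tau+o(1)}H(\mathbf y(i))^{-m}$. If $\tau<0$, then (2.3) holds for some $\varepsilon>0$ and all large $i$. Hence a nonzero element of $V$ vanishes for infinitely many $i$, which is impossible in $\mathcal A$. ∎

In particular, $\sum_v\nu_v(y)\ge0$ for $y\in\mathcal A\setminus\{0\}$, with equality if $y$ is invertible in $\mathcal A$. The next lemma is a form of Evertse's results on sums of $S$-units [7].

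**Lemma 2.4.** *Let $u_1,\dots,u_t$ be invertible elements of $\mathcal A$.*

*(a) If for each $\mu\in\mathbb Z^t\setminus\{0\}$ some $\nu_v(u^\mu)$ is nonzero, then $u_1,\dots,u_t$ are algebraically independent over $k$.*

*(b) If they are algebraically independent, then every nonzero $f=\sum_\mu f_\mu u^\mu$ with $f_\mu\in k$ satisfies $\nu_v(f)=\max\{\nu_v(u^\mu):f_\mu\ne0\}$.*

*Proof.* (a) Suppose that $\mathcal M$ is a minimal set of exponents whose monomials are linearly dependent. Then $|\mathcal M|\ge2$, and deleting any one monomial leaves a basis of their span. At each $v$, delete one of largest weight. Lemma 2.3 gives $\sum_v\max_{\mu\in\mathcal M}\nu_v(u^\mu)\le0$. Since $\sum_v\nu_v(u^\mu)=0$ for each $\mu$, all these monomials have the same weight at every $v$. This contradicts the hypothesis.

(b) Suppose that $\nu_v(f)$ is smaller than the maximum at some $v$. Let $V$ be the span of the monomials of $f$. At this place, replace a monomial of largest weight by $f$, and at the other places keep the monomial basis. This gives $\sum_v\tau_v(V)<0$, contrary to Lemma 2.3. ∎

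## 3. A subspace theorem with large moving targets

Let $u_1,\dots,u_t$ be invertible elements of $\mathcal A$ that are algebraically independent over $k$. Then
$$R=k[u_1^{\pm1},\dots,u_t^{\pm1}]\subset\mathcal A$$
is a Noetherian unique factorization domain. Let $E$ be its fraction field. A Plücker vector of a subspace of $E^n$ is *primitive* if its coordinates lie in $R$ and have no common prime factor.

A nonzero vector $\mathbf h\in\mathcal A^n$ determines a nonzero subspace $W\subset E^n$ through
$$W^\perp=\{L\in E^n:L\cdot\mathbf h=0\}. \tag{3.1}$$
Thus $W$ is the smallest moving subspace that contains $\mathbf h$.

**Theorem 3.1.** *Let $R$, $E$, $\mathbf h$ and $W$ be as above. For each $v\in S$, let $L_{v,1},\dots,L_{v,n}$ be a basis of $E^n$, and let $c_{v,j}$ be real numbers with*
$$\nu_v(L_{v,j}\cdot\mathbf h)\le c_{v,j}\qquad(1\le j\le n).$$
*If $r=\dim W$ and $\Xi$ is a primitive Plücker vector of $W$, then*
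$$\sum_v\ \max_{|J|=r}\big(\nu_v(L_{v,J}\cdot\Xi)-c_{v,J}\big)\le0. \tag{3.2}$$

*Proof.* Multiplying $L_{v,j}$ by $f\in E^\times$ and adding $\nu_v(f)$ to $c_{v,j}$ changes neither the hypothesis nor the conclusion. We may therefore assume $L_{v,j}\in R^n$. Put
$$\Delta_v=\det(L_{v,1},\dots,L_{v,n}),\qquad \gamma_v=\sum_jc_{v,j}-\nu_v(\Delta_v).$$

Let $\phi_v$ be the weight (2.2) defined by the $L_{v,j}$ and $c_{v,j}$. Let $\psi_v$ be the one defined by the standard basis with all $c_j=0$. The difference $\phi_v-\psi_v$ is bounded on $E^n\setminus\{0\}$, and
$$\nu_v(L\cdot\mathbf h)\le\phi_v(L)\qquad(L\in E^n). \tag{3.3}$$

Let $A_m$ be the $k$-span of the monomials $u^\mu$ with $\|\mu\|_\infty\le m$, and let $D_m=(2m+1)^t$ be its dimension. Put
$$V=A_m^n,\qquad V'=V\cap W^\perp.$$
The map $L\mapsto L\cdot\mathbf h$ embeds $V/V'$ in $\mathcal A$. By Lemma 2.3, (3.3) and (2.1),
$$\sum_v\tau_{\phi_v}(V')\le\sum_v\tau_{\phi_v}(V). \tag{3.4}$$
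We estimate both sides as $m\to\infty$.

*The right side.* Fix $v$, and choose $m_0$ so that all entries of the $L_{v,j}$ lie in $A_{m_0}$. Put $m'=m-m_0$. The subspace
$$V^\circ=\bigoplus_jA_{m'}L_{v,j}\subset V$$
has codimension $n(D_m-D_{m'})=o(D_m)$. The two quotient weights on $V/V^\circ$ differ by a bound independent of $m$. Hence (2.1) gives
$$\tau_{\phi_v}(V)-\tau_{\psi_v}(V)=\tau_{\phi_v}(V^\circ)-\tau_{\psi_v}(V^\circ)+o(D_m).$$
The definition of $\phi_v$, and Lemma 2.2 with $b_j=L_{v,j}$, give respectively
$$\tau_{\phi_v}(V^\circ)\le n\tau_v(A_{m'})+D_{m'}\sum_jc_{v,j},\qquad \tau_{\psi_v}(V^\circ)\ge n\tau_v(A_{m'})+D_{m'}\nu_v(\Delta_v).$$
Finally $\tau_{\psi_v}(V)\le0$, because the weights of $u^\mu$ and $u^{-\mu}$ cancel in the monomial basis. Therefore
$$\tau_{\phi_v}(V)\le D_m\gamma_v+o(D_m). \tag{3.5}$$

*The left side.* Let $s=n-r$, and choose a basis $b_1,\dots,b_s$ of $W^\perp$. The $b_j$-coefficients of the elements of $R^n\cap\operatorname{span}_E(b_1,\dots,b_j)$ form a nonzero finitely generated $R$-module $\mathfrak a_j\subset E$. Rescale $b_j$ so that $\mathfrak a_j\subset R$ and no prime of $R$ divides every element of $\mathfrak a_j$.

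Put $\Omega=b_1\wedge\dots\wedge b_s$, with $\Omega=1$ if $s=0$. For any $g_j\in\mathfrak a_j$, the vector $g_1\cdots g_s\Omega$ is a wedge product of elements of $R^n$. Given a prime of $R$, we can choose all the $g_j$ coprime to it. Hence $\Omega$ has coordinates in $R$.

Apply Lemma 2.2 to $V'$ and this basis. The spaces $C_j$ do not depend on $v$ and lie in $R$. Thus $\sum_v\tau_v(C_j)\ge0$ by Lemma 2.3.

To find their dimensions, fix an element of $R^n\cap\operatorname{span}_E(b_1,\dots,b_j)$ with nonzero $b_j$-coefficient. Multiplying it by monomials shows that $\dim C_j\ge D_m-o(D_m)$. On the other hand, projection onto some $s$ coordinates is injective on $W^\perp$, so $\sum_j\dim C_j=\dim V'\le sD_m$. Hence $\dim C_j=D_m+o(D_m)$ for every $j$, and Lemma 2.2 yields
$$\sum_v\tau_{\phi_v}(V')\ge D_m\sum_v\phi_v(\Omega)+o(D_m). \tag{3.6}$$

*Conclusion.* Combine (3.4), (3.5) and (3.6), divide by $D_m$, and let $m\to\infty$. We obtain
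$$\sum_v(\phi_v(\Omega)-\gamma_v)\le0.$$
Define $\Xi'\in\bigwedge^rR^n$ by $\Theta\cdot\Xi'=\Theta\wedge\Omega$ for all $\Theta\in\bigwedge^rE^n$, identifying $\bigwedge^nE^n$ with $E$. This is a Plücker vector of $W$.

If $\Omega=\sum_If_IL_{v,I}$, then $L_{v,J}\cdot\Xi'=\pm f_{J^c}\Delta_v$. Consequently
$$\max_J\big(\nu_v(L_{v,J}\cdot\Xi')-c_{v,J}\big)=\phi_v(\Omega)-\gamma_v,$$
so (3.2) holds for $\Xi'$. Since $\Xi'=f\Xi$ with $f\in R\setminus\{0\}$ and $\sum_v\nu_v(f)\ge0$, it also holds for $\Xi$. ∎

**Remark 3.2.** For $r=n$, inequality (3.2) reads $\sum_{v,j}c_{v,j}\ge\sum_v\nu_v(\Delta_v)$. This is the usual product inequality, with the moving determinants taken into account.

The case $r=1$ recovers gcd bounds of the type proved in [3, 4, 13]. Take $k=\mathbb Q$ and nonzero coprime $f,g\in R$ with integer values. Let $\delta$ be the part of their numerical gcd that is prime to $S$. Apply the theorem to $\mathbf h=(f,g)/\delta$, the standard basis and $c_{v,j}=\nu_v(h_j)$. The result is $\delta(i)=Q_i^{o(1)}$.

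## 4. Space-filling properties of algebraic lattices

### 4.1. Explicit rank-1 lattices from number fields

Let $K$ be a number field of degree $n=d+1\ge2$. Let $\beta_0,\dots,\beta_d$ be a basis over $\mathbb Q$, and let $\omega_0,\dots,\omega_d$ be the dual basis for the trace form.

Let $\sigma_0,\dots,\sigma_d$ be the embeddings of $K$ in its Galois closure $k\subset\mathbb C$. The group $G=\operatorname{Gal}(k/\mathbb Q)$ permutes their indices transitively by $g\sigma_l=\sigma_{g(l)}$. For variables $X=(X_0,\dots,X_d)$ put
$$Y_l=\sum_j\sigma_l(\omega_j)X_j,\qquad\text{so that}\qquad X=\sum_lY_l\,\sigma_l(\boldsymbol\beta). \tag{4.1}$$
The *norm form* is $\mathcal N=Y_0\cdots Y_d\in\mathbb Q[X]$.

Write a nonzero homogeneous $F\in\mathbb Q[X]$ as a polynomial in the $Y_l$. By Galois symmetry it has the same degree $p(F)$ in each $Y_l$. Define
$$\chi(F)=np(F)-\deg F\ge0.$$
Then $\chi(FF')=\chi(F)+\chi(F')$ and $\chi(X_j)=d$. For forms of equal degree, $\chi(F+F')\le\max(\chi(F),\chi(F'))$, where $\chi(0)=-\infty$.

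We will see that $F$ has size at least $N^{\chi(F)/d-o(1)}$ at the points $(N,\mathbf z)$ of interest. The next two lemmas show that a Plücker vector cannot have all its relevant coordinates small in this sense.

**Lemma 4.1.** *Let $M\subset\mathbb Q^n$ be a subspace and $s\ge1$. Let $\Theta\in\bigwedge^sM\otimes\mathbb Q[X]$ be nonzero and homogeneous of degree $m$. Suppose that $\Theta$ and $\iota_X\Theta$ have degree at most $p$ in every $Y_l$, and put $e=np-m$. Then*
$$s\le\frac en\dim M.$$
*If moreover $\iota_X\Theta=0$, then $s+1\le\dfrac{e+1}n\dim M$.*

*Proof.* For $B\subset\{0,\dots,d\}$, let $M(B)$ consist of the vectors of $M\otimes k$ that are orthogonal to $\sigma_l(\boldsymbol\beta)$ for all $l\notin B$. We first show that
$$\dim M(B)\le\frac{|B|}n\dim M. \tag{4.2}$$
Choose $B_0$ so that the vectors $\sigma_l(\boldsymbol\beta)$ with $l\in B_0$ give a basis of the dual of $M\otimes k$. Since $M$ is rational, every $g(B_0)$ has the same property. Hence $\dim M(B)\le|B\cap g(B_0)|$, and averaging over $G$ proves (4.2).

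Write $\Theta=\sum_\mu\Theta^{(\mu)}Y^\mu$. By (4.1), $\iota_X=\sum_lY_l\iota_l$, where $\iota_l$ is contraction with $\sigma_l(\boldsymbol\beta)$. For an exponent $\mu$ occurring in $\Theta$, put $B_\mu=\{l:\mu_l<p\}$. Then $|B_\mu|\le\sum_l(p-\mu_l)=e$.

If $\mu_l=p$, the coefficient of $Y_lY^\mu$ in $\iota_X\Theta$ is exactly $\iota_l\Theta^{(\mu)}$, and it vanishes by the degree assumption. Therefore
$$\Theta^{(\mu)}\in\bigwedge\nolimits^sM(B_\mu),$$
and (4.2) proves the first assertion.

Now suppose that $\iota_X\Theta=0$ and that the second assertion fails. By (4.2), $\dim M(B)\le s$ whenever $|B|\le e+1$. Call two occurring exponents *adjacent* if $Y_lY^\mu=Y_{l'}Y^{\mu'}$ for some $l,l'$. In that case $B_{\mu'}\subset B_\mu\cup\{l'\}$, so $\Theta^{(\mu)}$ and $\Theta^{(\mu')}$ are proportional.

The part of $\Theta$ belonging to one connected component of this relation thus has the form $F(Y)\Theta^{(\mu)}$ with $F\ne0$. Different components contribute different monomials to $\iota_X\Theta$. Hence $F(Y)\sum_lY_l\iota_l\Theta^{(\mu)}=0$, and every $\iota_l\Theta^{(\mu)}$ vanishes. The vectors $\sigma_l(\boldsymbol\beta)$ span $k^n$ and $s\ge1$, so $\Theta^{(\mu)}=0$. This is a contradiction. ∎

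**Lemma 4.2.** *Let $\Theta$ be a Plücker vector of a nonzero subspace $U\subset\mathbb Q(X)^n$ whose coordinates are forms of a common degree $m$. Put $\Psi=\iota_X\Theta$. Let $w_0,\dots,w_d\ge0$ have sum $1$. Then the inequalities*
$$\chi(\Theta_J)<d\,w_J,\qquad \chi(\Psi_{J'})<d\,(w_0+w_{J'}) \tag{4.3}$$
*cannot hold for all $J,J'\subset\{1,\dots,d\}$ with $|J|=\dim U$ and $|J'|=\dim U-1$.*

*Proof.* Suppose that they all hold.

*Step 1: common partial degrees.* Every coordinate of $\Theta$ or $\Psi$ whose index set avoids $0$ has $\chi<d$. For $0\notin J'$ we have
$$\Psi_{J'}=X_0\Theta_{\{0\}\cup J'}+\sum_{j\ge1,\ j\notin J'}\pm X_j\Theta_{\{j\}\cup J'}.$$
It follows that $\chi(\Theta_{\{0\}\cup J'})<d$ as well. The identity $\iota_X\Psi=0$ gives the same bound for the remaining coordinates of $\Psi$.

Modulo $n$, the value of $\chi$ is $-m$ on the nonzero coordinates of $\Theta$ and $-m-1$ on those of $\Psi$. All these values lie in $[0,d-1]$. Hence they equal one number $e$ for $\Theta$ and $e-1$ for $\Psi$. In particular, all nonzero coordinates of both vectors have the same partial degree $p=(e+m)/n$. Put $\kappa=e/n<1$.

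*Step 2: coordinate subspaces.* For $T\subset\{1,\dots,d\}$, let $r_T$ be the dimension of the space of vectors of $U$ supported on $\{0\}\cup T$. A Plücker vector of this space is obtained by contracting $\Theta$ with suitable standard basis vectors. This operation does not increase the partial degrees of $\Theta$ or of $\iota_X\Theta$. Lemma 4.1 therefore gives
$$r_T\le\kappa(|T|+1). \tag{4.4}$$
In particular $r_\emptyset=0$, so the coordinates $1,\dots,d$ span the dual of $U$.

Run through these coordinates in order of increasing $w_j$, and keep each one that is independent on $U$ of those already kept. We obtain a set $J$ with $|J|=\dim U$ and $\Theta_J\ne0$. For $T(x)=\{j\ge1:w_j>x\}$, the construction gives $|J\cap T(x)|=r_{T(x)}$. Thus
$$w_J=\int_0^\infty r_{T(x)}\,dx,\qquad 1-w_0=\int_0^\infty|T(x)|\,dx. \tag{4.5}$$

*Step 3: the case $\Psi=0$.* If $r_T\ge1$, the second assertion of Lemma 4.1 gives
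$$r_T\le\frac{(e+1)(|T|+1)}n-1=\frac{e|T|}d-\frac{(d-e)(d-|T|)}{dn}.$$
So $r_T\le e|T|/d$ for every $T$. By (4.5), $d\,w_J\le e=\chi(\Theta_J)$, which contradicts (4.3).

*Step 4: the case $\Psi\ne0$.* Now $\Psi$ is a Plücker vector of the hyperplane $U'=U\cap X^\perp$ of $U$. Define $r'_T$ and $J'$ for $U'$ as in Step 2. Then $\Psi_{J'}\ne0$ and $r_T-r'_T\in\{0,1\}$. We claim that
$$(1-\kappa)r_T+\kappa r'_T\le\kappa|T|. \tag{4.6}$$
If $r'_T=r_T-1$, this is (4.4). If $r'_T=r_T=0$, it is trivial. If $r'_T=r_T\ge1$, apply the second assertion of Lemma 4.1 to the corresponding contraction of $\Psi$, with $e-1$ in place of $e$. It gives $r'_T+1\le\kappa(|T|+1)$, which implies (4.6).

Integrating (4.6) by means of (4.5), we find
$$(1-\kappa)w_J+\kappa(w_0+w_{J'})\le\kappa.$$
By (4.3), the left side exceeds $\big((1-\kappa)e+\kappa(e-1)\big)/d=(e-\kappa)/d=\kappa$. This is a contradiction. ∎

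We can now prove the main result on lattice designs.

**Theorem 4.3.** *Let $(N,\mathbf z)\in\mathbb N\times\mathbb Z^d$ run through a sequence with $N\to\infty$. Assume one of the following.*

*(A) $K\subset\mathbb R$, $\boldsymbol\beta=(1,\alpha_1,\dots,\alpha_d)$, and $\|N\boldsymbol\alpha-\mathbf z\|_\infty\le N^{-1/d+o(1)}$.*

*(B) $G$ is doubly transitive on the embeddings, $\|\mathbf z\|_\infty\le N^{1+o(1)}$, and $|\mathcal N(N,\mathbf z)|\le N^{o(1)}$.*

*Then*
$$\mathcal Z\big(N,(1,\mathbf z)\big)=N^{1-o(1)}.$$
*In particular, the conclusions of Lemma 2.1 hold for $P_{N,(1,\mathbf z)}$ and for $P_{N,\mathbf z}$.*

*Proof.* Suppose not, and put $\mathbf x=(N,\mathbf z)$. Along a subsequence there are nonzero integer vectors $\mathbf h=(h_0,\dots,h_d)$ such that, with $h_*=-\mathbf h\cdot\mathbf x$,
$$\max(1,|h_*|)\prod_{j=1}^d\max(1,|h_j|)\le N^{1-\varepsilon} \tag{4.7}$$
for a fixed $\varepsilon>0$. We use Section 2.3 with $Q=N$ and with $S$ the set of archimedean places of $k$.

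*Step 1: the almost units.* Put $y_l=Y_l(\mathbf x)$. In case (A), take $\sigma_0$ to be the identity. Then $Y_l(\boldsymbol\beta)$ is $1$ for $l=0$ and $0$ otherwise. Hence $y_0\sim N$ and $|y_l|\le N^{-1/d+o(1)}$ for $l\ge1$.

In both cases, the $y_l$ have bounded denominators and size at most $N^{1+o(1)}$. Their product is a nonzero rational number of bounded denominator and size $N^{o(1)}$. They are therefore almost $S$-units.

Form $\mathcal A$ from the sequences $y_l^{\pm1}$ and $h_j$. Write $\nu(y)=\lim\log|y|/\log N$ for the ordinary absolute value. The weights $\nu_v$ are exactly the maps $y\mapsto\nu(gy)/|S|$ with $g\in G$.

The numbers $a_l=\nu(y_l)$ have sum $0$. By (4.1), some $a_{l_0}$ equals $1$. Fix $l$, and average the vectors $(a_{g(0)},\dots,a_{g(d)})$ over all $g$ with $g(l)=l_0$. The average has entry $1$ in position $l$ and $-1/d$ elsewhere. In case (A) this holds because $(a_0,\dots,a_d)=(1,-1/d,\dots,-1/d)$, and in case (B) it follows from double transitivity. Hence, for every $\mu\in\mathbb Z^n$ and every $l$,
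$$\max_{g\in G}\nu(g\,y^\mu)\ge\frac{n\mu_l-\sum_j\mu_j}d. \tag{4.8}$$

If $\mu\ne0$ has sum $0$, the right side is positive for some $l$. By Lemma 2.4(a), the elements $u_l=y_l/y_0$ for $1\le l\le d$ are algebraically independent.

Let $F\in\mathbb Q[X]$ be a nonzero form. Since $F(\mathbf x)$ is rational, Lemma 2.4(b) gives $\nu(F(\mathbf x))\ge\nu(g\,y^\mu)$ for every $g$ and every monomial $Y^\mu$ of $F$. By (4.8),
$$\nu(F(\mathbf x))\ge\chi(F)/d. \tag{4.9}$$

*Step 2: the moving subspace is rational.* Define $R$ and $E$ from $u_1,\dots,u_d$, and define $W$ by (3.1). We have $E=k\otimes_{\mathbb Q}E_0$, where $E_0=\mathbb Q(z_1/N,\dots,z_d/N)$.

Expand an element of $W^\perp$ in a $\mathbb Q$-basis of $k$. Since $\mathbf h$ is rational, each component again belongs to $W^\perp$. Thus $W$ is defined over $E_0$.

Put $r=\dim W$. Clearing denominators gives a decomposable $\Theta\in\bigwedge^r\mathbb Q[X]^n$ whose coordinates are coprime forms of one degree $m$, such that $\Xi=\Theta(\mathbf x)/y_0^m$ is a Plücker vector of $W$. Coprimality survives extension to $k$, dehomogenization and localization, so $\Xi$ is primitive.

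*Step 3: application of Theorem 3.1.* By (4.7), there are $\eta>0$ and $w_0,\dots,w_d\ge0$ with sum $1$ such that
$$\nu(h_*)\le w_0-\eta,\qquad \nu(h_j)\le w_j-\eta\quad(1\le j\le d).$$
At every place use the basis consisting of $\mathbf x/N$ and the standard vectors with indices $1,\dots,d$. Take
$$c_{v,0}=\frac{w_0-\eta-1}{|S|},\qquad c_{v,j}=\frac{w_j-\eta}{|S|}.$$
The factor $y_0^{-m}$ contributes nothing to (3.2), because $\sum_v\nu_v(y_0)=0$. The remaining quantities are rational, so all places contribute equally. With $\Psi=\iota_X\Theta$, inequality (3.2) therefore says
$$\nu(\Theta_J(\mathbf x))\le w_J-r\eta,\qquad \nu(\Psi_{J'}(\mathbf x))\le w_0+w_{J'}-r\eta$$
for all $J,J'\subset\{1,\dots,d\}$ of sizes $r$ and $r-1$. By (4.9), these inequalities imply (4.3), contrary to Lemma 4.2.

The final assertion follows from Lemma 2.1, since $\mathcal Z(N,\mathbf z)\ge\mathcal Z(N,(1,\mathbf z))$. ∎

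**Corollary 4.4.** *The conclusions of Theorem 4.3 hold for the following families. In (i) and (ii), $1,\alpha_1,\dots,\alpha_d$ is any fixed basis of a real number field.*

*(i) All approximations satisfying (1.1). These include the output of [18, Algorithm 3.1] and the cyclotomic construction of [11].*

*(ii) For each large integer $M$, a suitable $N\in(M,M+M/\log M]$, with $\mathbf z$ the nearest integer vector to $N\boldsymbol\alpha$.*

*(iii) $N=F_i$ and $\mathbf z=(F_{i+1},\dots,F_{i+d})$, where $F_0=\dots=F_{d-1}=0$, $F_d=1$ and $F_{i+d+1}=F_{i+1}+F_i$.*

*Proof.* (i) Condition (1.1) implies (A). Best approximations satisfy (1.1) by Dirichlet's theorem.

(ii) The first $L$ points of the Kronecker sequence have covering radius $O(L^{-1/d})$ by [6]. Hence $(M+j)\boldsymbol\alpha$ is within $O(L^{-1/d})$ of $\mathbb Z^d$ for some $1\le j\le L$. Taking $L=\lfloor M/\log M\rfloor$ gives (A).

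(iii) The polynomial $x^n-x-1$ has Galois group $S_n$ by [16]. Its root $\theta>1$ is a unit. Every other root $\theta'$ satisfies $|\theta'|^n=|\theta'+1|<|\theta'|+1$, so $|\theta'|<\theta$. Write $F_i=\operatorname{Tr}(\gamma\theta^i)$ with $\gamma\in\mathbb Q(\theta)^\times$, and take $\beta_j=\theta^j$. Then $\sum_jF_{i+j}\omega_j=\gamma\theta^i$ has constant absolute norm, and $F_{i+j}\asymp\theta^i$. Thus (B) holds. ∎

For $d=1$, family (iii) is the Fibonacci lattice.

**Remark 4.5.** The factor $N^{o(1)}$ in Theorem 4.3 cannot in general be replaced by a constant. Take $\boldsymbol\alpha=(2^{1/3},2^{2/3})$ and the unit $\theta=1+\alpha_1+\alpha_2$, and write $\theta^i=z_2+z_1\alpha_1+N\alpha_2$. The other conjugates of $\theta$ have modulus $\theta^{-1/2}$, so (1.1) holds. For every $M$ there are infinitely many $i$ with $\theta^i\equiv1\pmod M$. For these, $M$ divides $\gcd(N,z_1)$, and hence $\mathcal Z\le N/M$.

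### 4.2. Lattices generated by power sums

Let $\mathcal E$ be the ring of *power sums* $f(i)=\sum_jc_jb_j^{\,i}$, with rational coefficients $c_j$ and distinct bases $b_j\in\mathbb N$. As in [5], let $\ell(f)$ be the largest base with a nonzero coefficient, and put $\ell(0)=0$. Then $\ell$ is integer-valued and multiplicative, and $\ell(f+g)\le\max(\ell(f),\ell(g))$. Also $|f(i)|\asymp\ell(f)^i$ for large $i$. For a vector, $\ell$ denotes the maximum over its coordinates.

**Lemma 4.6.** *Let $L_1,\dots,L_n\in\mathcal E^n$ be linearly independent over $\mathcal E$, and let $c_1,\dots,c_n\in\mathbb R$. Suppose that, along an infinite set of $i$, vectors $\mathbf h(i)\in\mathbb Z^n\setminus\{\mathbf 0\}$ satisfy*
$$|L_j(i)\cdot\mathbf h(i)|\le\exp(c_ji+o(i))\qquad(1\le j\le n).$$
*Then there are $r\ge1$ and a nonzero decomposable $\Xi\in\bigwedge^r\mathcal E^n$ such that $\mathbf h(i)\wedge\Xi(i)=0$ for infinitely many of these $i$, and*
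$$\ell(L_J\cdot\Xi)\le\exp(c_J)\qquad(|J|=r).$$

*Proof.* Take $k=\mathbb Q$ and $Q_i=e^i$. Let $S$ consist of $\infty$ and primes $\pi_1,\dots,\pi_t$ that include all prime factors of the bases involved. The sequences $u_l=(\pi_l^{\,i})_i$ are algebraically independent $S$-units, and $\nu_\infty=\log\ell$ on polynomials in them. By Cramer's rule, $\|\mathbf h(i)\|\le e^{O(i)}$.

Apply Theorem 3.1 with the given $L_j$ and $c_j$ at $\infty$. At the primes, use the standard basis and $c_{v,j}=0$. We have $\mathbf h\wedge\Xi=0$ by (3.1).

Multiply $\Xi$ by a monomial so that its coordinates are polynomials and no $u_l$ divides all of them. Since $\nu_{\pi_l}(u^\mu)=-\mu_l\log\pi_l$, Lemma 2.4(b) shows that each prime contributes $0$ to (3.2). The term at $\infty$ is therefore nonpositive, as claimed. ∎

**Theorem 4.7.** *Let $T$ be an $n\times n$ matrix over $\mathcal E$ with $\det T\ne0$, and put $\Lambda_i=T(i)\mathbb Z^n$. Define*
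$$\theta(T)=\min_{1\le r\le n}\ \min_\Xi\ \ell\Big(\big(\textstyle\bigwedge^rT\big)\Xi\Big)^{1/r},$$
*where $\Xi$ runs through the nonzero decomposable elements of $\bigwedge^r\mathcal E^n$. Then*
$$\lim_{i\to\infty}\big(\lambda_1(\Lambda_i)\cdots\lambda_j(\Lambda_i)\big)^{1/i}=\theta\big(\textstyle\bigwedge^jT\big)\qquad(1\le j\le n).$$
*In particular, $\lambda_j(\Lambda_i)^{1/i}$ converges for each $j$, and so does $\rho(\Lambda_i)^{1/i}$.*

*Proof.* The minimum exists because $\ell$ is integer-valued. Let $r$ and $\Xi$ attain it. After multiplication by a constant, $\Xi(i)$ is a nonzero decomposable integer vector for large $i$. Thus $\Lambda_i$ has a sublattice of rank $r$ and covolume $O(\theta(T)^{ri})$. Minkowski's theorem gives $\lambda_1(\Lambda_i)=O(\theta(T)^i)$.

Conversely, let $c=\liminf i^{-1}\log\lambda_1(\Lambda_i)$. This is finite, since $T(i)$ has bounded denominators. Apply Lemma 4.6 to the rows of $T$, with all $c_j=c$, and to the coordinate vectors of shortest vectors along a sequence attaining the lower limit. It gives $\theta(T)\le e^c$, which proves the case $j=1$.

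For general $j$, apply this case to $\bigwedge^jT$. By Mahler's theorem on compound lattices [14], $\lambda_1(\bigwedge^j\Lambda)\asymp\lambda_1(\Lambda)\cdots\lambda_j(\Lambda)$. ∎

In the plane, the quality of a rank-1 lattice is governed by a continued fraction, and Lemma 4.6 identifies all exponentially large partial quotients. Let $f,g\in\mathcal E$ be nonzero. Call a quotient a *formal convergent* of $f/g$ if it can be written as $\gamma/\delta$ with $\gamma,\delta\in\mathcal E$, $\delta\ne0$ and
$$\ell(\delta)\,\ell(\delta f-\gamma g)<\ell(g). \tag{4.10}$$
The quotient $f/g$ itself is one.

**Theorem 4.8.** *Let $f,g\in\mathcal E$ be nonzero. Then $f/g$ has at most $\ell(g)$ formal convergents. Fix $\varepsilon>0$ and $1<B<2$. For all sufficiently large $i$, the following statements hold.*

*(a) If $p\in\mathbb Z$ and $q\in\mathbb N$ satisfy*
$$\Big|\frac{f(i)}{g(i)}-\frac pq\Big|<\frac{e^{-\varepsilon i}}{q^2}, \tag{4.11}$$
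*then $p/q$ is the value at $i$ of a formal convergent.*

*(b) If $\ell(f-\zeta g)\ge\ell(g)$ for every $\zeta\in\mathcal E$, then (4.11) has no solution with $q\le B^i$.*

*(c) If $\ell(f)>\ell(g)$ and these two integers are coprime, then every partial quotient of $f(i)/g(i)$ after the integer part is at most $e^{\varepsilon i}$.*

*Proof.* If $\gamma/\delta\ne f/g$, then (4.10) forces $1\le\ell(\delta)<\ell(g)$. Suppose that two pairs satisfying (4.10) have $\ell(\delta)=\ell(\delta')$. The identity
$$g(\gamma'\delta-\gamma\delta')=\delta'(\delta f-\gamma g)-\delta(\delta'f-\gamma'g)$$
gives $\ell(\gamma'\delta-\gamma\delta')<1$, so the two quotients coincide. This proves the count.

Consider solutions of (4.11) for infinitely many $i$, with $q\le e^{O(i)}$. Pass to a subsequence on which $i^{-1}\log q$ tends to a limit $c_1$. Apply Lemma 4.6 with
$$\mathbf h=(p,q),\qquad L_1=(0,1),\qquad L_2=(-g,f),\qquad c_2=\log\ell(g)-\varepsilon-c_1.$$
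The case $r=2$ would give $\ell(g)\le e^{-\varepsilon}\ell(g)$. Hence $r=1$ and $\Xi=(\gamma,\delta)$. The relation $p\delta(i)=q\gamma(i)$ holds infinitely often, so $\delta\ne0$. Moreover,
$$\ell(\delta)\le e^{c_1},\qquad \ell(\delta f-\gamma g)\le e^{c_2},$$
so (4.10) holds.

For (a), a solution with $p/q\ne f(i)/g(i)$ has $q=O(\ell(g)^i)$, because $qf(i)-pg(i)$ is nonzero and has bounded denominator. The preceding paragraph therefore rules out counterexamples for infinitely many $i$.

For (b), solutions for infinitely many $i$ would give $\ell(\delta)\le B<2$. Then $\delta$ is constant, and $\zeta=\gamma/\delta$ contradicts the hypothesis.

For (c), let $\gamma/\delta$ satisfy (4.10). Since $\ell(\delta f-\gamma g)<\ell(g)<\ell(\delta f)$, we have $\ell(\delta)\ell(f)=\ell(\gamma)\ell(g)$. Thus $\ell(g)$ divides $\ell(\delta)$, and (4.10) forces $\gamma/\delta=f/g$. A partial quotient larger than $e^{\varepsilon i}$ would give a solution of (4.11) different from $f(i)/g(i)$, contrary to (a). ∎

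Part (b) is the theorem of [5], under the same hypothesis, with exponent $2$. Part (a) removes the restriction on $q$. Its exceptions are necessary, because every formal convergent yields solutions of (4.11) when $\varepsilon$ is small. Part (c) applies to $(a^i-1)/(b^i-1)$ for all coprime integers $a>b>1$.

## 5. Concluding remarks

Theorem 3.1 reduces questions about short vectors in lattices parametrized by almost units to questions about subspaces over a field of rational functions. For the explicit designs of [18], this shows that every basis of a real number field gives the optimal exponent for the star discrepancy, and for the covering and separation radii of every projection. Degenerate projections can persist, but they cost only a factor $N^{o(1)}$. The choice of $\boldsymbol\alpha$ can affect only this factor.

The argument inherits the ineffectivity of the subspace theorem. It gives no guarantee at a particular sample size, so numerical selection of $\boldsymbol\alpha$ may still be valuable for small designs. We have not determined the true size of the subpolynomial factor, and it would be useful to know whether it is a power of $\log N$ along most of the sequence.
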